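# A Proof of the Martingale PAC-Bayes Bound for Linear Dynamical Systems Without Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for linear time-invariant (LTI) system identification must account for dependence along the observed trajectory. Huang and Michailidis (2026) do so with a martingale PAC-Bayes bound for the Gaussian log-loss, proved by mixing exponential supermartingales over a prior and applying the Donsker–Varadhan inequality. We give a proof with no mixture and no change of measure. The centered loss is a polynomial in the transition matrix. The hypothesis of the theorem makes this polynomial bounded in mean, so it is constant, and one Chernoff bound completes the argument. The resulting inequality is stronger than the original, since the Kullback–Leibler (KL) term can be deleted.

The proof also shows that the hypothesis, which is uniform over all matrices, excludes systems driven by nondegenerate Gaussian noise. We therefore add a short argument along classical lines for a weaker, parameter-dependent hypothesis, and verify that hypothesis for Gaussian noise.

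## 1 Introduction

In LTI system identification, a transition matrix is estimated from a trajectory in which each response becomes the next covariate. The prediction losses are consequently dependent. Once each loss is centered at its conditional mean, however, every candidate matrix $A$ defines a martingale, and a risk bound becomes a concentration statement about this family of martingales.

Huang and Michailidis (2026), henceforth HM, base their meta-learning method on such a statement. Their main result, Theorem 3, bounds the predictive risk of a posterior $Q$ by its empirical risk, its KL divergence from a prior $P$, and a fluctuation term. The hypothesis is a bound on the conditional moment generating function (MGF) of the centered loss, with the same right-hand side for every $A$.

The usual proofs need the prior in order to control infinitely many martingales at once. Our observation is that, under this hypothesis, all of these martingales coincide. A centered random variable with a bounded exponential moment has a bounded first absolute moment, and a polynomial in $A$ can satisfy such a bound uniformly only by being constant.

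This note makes three contributions.

- We prove Theorem 3 of HM using the inequality $u\le e^u$, the fact that bounded polynomials are constant, and a Chernoff bound for a single martingale.
- We obtain the bound without its KL term and simultaneously for all posteriors. In particular, the prior may depend on the data.
- We show how restrictive the uniform hypothesis is for LTI systems, and prove a version of the bound that applies to Gaussian noise.

## 2 Related Work

**PAC-Bayes bounds for martingales.** Seldin et al. (2012) proved PAC-Bayes inequalities for families of martingales, and Haddouche and Guedj (2023) treated heavy-tailed losses through supermartingales. Chugg et al. (2023) organize such proofs into four steps: a supermartingale, a mixture over the prior, a change of measure, and Ville's inequality. HM follow this pattern at a fixed horizon, with Markov's inequality as the last step. Balsubramani (2026) recasts the same mechanism as an exact identity.

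**Short proofs of PAC-Bayes inequalities.** The shortest proof we know is the one presented by van Erven (2014), who credits Zhang (2006) and Catoni (2007). It exchanges the expectations over the data and the prior, inserts the density $dQ/dP$, and applies the inequalities of Jensen and Markov. Although written for independent data, it extends to martingales by iterated conditioning. The change of measure can also be derived from the pointwise Fenchel–Young inequality (Nguyen et al., 2010; Ohnishi and Honorio, 2021). We borrow that device for Proposition 1, but not for the main theorem.

**Unbounded losses.** Tail conditions that are uniform in the parameter are known to be restrictive in regression. Alternatives include conditions averaged over the prior (Germain et al., 2016; Shalaeva et al., 2020), hypothesis-dependent ranges (Haddouche et al., 2021), and MGF bounds proportional to the excess risk (see, e.g., Wang and Yang, 2026). We are not aware of earlier work that uses this restrictiveness to prove a PAC-Bayes bound. Our reduction from random to scalar polynomials follows the familiar proof of the vector-valued Liouville theorem.

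## 3 Problem Formulation

Let $x_0,\dots,x_T$ be random vectors in $\mathbb R^d$, and fix $\sigma^2>0$. The Gaussian log-loss of a matrix $A\in\mathbb R^{d\times d}$ is

$$
\ell_t(A):=\frac{1}{2\sigma^2}\|x_t-Ax_{t-1}\|_2^2+\frac d2\log(2\pi\sigma^2),\qquad t=1,\dots,T. \tag{1}
$$

As in HM, $\{\mathcal F_t\}_{t=0}^T$ is any filtration for which each $\ell_t(A)$ is $\mathcal F_t$-measurable, and each $\ell_t(A)$ is integrable. Set

$$
\bar\ell_t(A):=\mathbb E[\ell_t(A)\mid\mathcal F_{t-1}],\qquad d_t(A):=\bar\ell_t(A)-\ell_t(A),
$$

so that $\mathbb E[d_t(A)\mid\mathcal F_{t-1}]=0$.

The loss (1) is a polynomial of degree at most two in the entries of $A$. Its coefficients are fixed linear combinations of finitely many of its values, so they are integrable and $\mathcal F_t$-measurable. We take the conditional expectation coefficient by coefficient. Then $\bar\ell_t$ and $d_t$ are also polynomials with integrable coefficients.

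Almost surely, $\ell_t(A)$ and $\bar\ell_t(A)$ are at least $\frac d2\log(2\pi\sigma^2)$ for all rational $A$, and hence for all $A$. For every distribution $Q$ on matrices, the risks

$$
L_T(Q):=\frac1T\sum_{t=1}^T\mathbb E_{A\sim Q}[\bar\ell_t(A)],\qquad 
\widehat L_T(Q):=\frac1T\sum_{t=1}^T\mathbb E_{A\sim Q}[\ell_t(A)]
$$

are therefore well defined in $(-\infty,\infty]$. Throughout, we fix $\lambda\in(0,1]$ and $\delta\in(0,1)$.

**Assumption 1 (Conditional MGF Bound).** *There are finite $\mathcal F_{t-1}$-measurable quantities $\psi_t=\psi_t(\lambda)$, for example constants, such that for every $t$ and every $A$,*

$$
\mathbb E\big[e^{\lambda d_t(A)}\mid\mathcal F_{t-1}\big]\le e^{\psi_t}\quad\text{almost surely}. \tag{2}
$$

This is the hypothesis of Theorems 2 and 3 of HM, required only at the chosen $\lambda$. Their Assumption 4, which explicitly ranges over all $A$, is the case $\psi_t=\lambda^2v/2$. Since $e^u\ge1+u$ and $d_t(A)$ is conditionally centered, (2) forces $\psi_t\ge0$. Section 4.2 covers the weaker reading in which (2) is imposed only for $P$-almost every $A$.

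## 4 Martingale PAC-Bayes Analysis

### 4.1 Reduction to a Single Martingale

We begin with the one supporting fact that the main result needs.

**Theorem 1 (Rigidity of the Centered Loss).** *Under Assumption 1, almost surely, $d_t(A)=d_t(0)$ for all $A\in\mathbb R^{d\times d}$ and all $t$.*

The proof is in Appendix A.1. By Theorem 1, the gap between predictive and empirical risk is a single random variable, whichever posterior is chosen. Its Chernoff bound is the main theorem.

**Theorem 2 (Martingale PAC-Bayes Bound).** *Under Assumption 1, with probability at least $1-\delta$, simultaneously for all distributions $P$ and $Q$,*

$$
L_T(Q)\le\widehat L_T(Q)+\frac1{\lambda T}\Big(D_{\mathrm{KL}}(Q\|P)+\log\frac1\delta+\sum_{t=1}^T\psi_t\Big). \tag{3}
$$

*Moreover, (3) holds on the same event with the term $D_{\mathrm{KL}}(Q\|P)$ deleted.*

The proof is in Appendix A.2. Inequality (3) is the conclusion of Theorem 3 of HM, with the same constants.

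**Remark 1 (Data-dependent choice of $\lambda$).** Corollary 1 of HM substitutes a value of $\lambda$ that depends on $D_{\mathrm{KL}}(Q\|P)$, and hence on the data. A bound for fixed $\lambda$ does not by itself allow this (see Seldin et al., 2012), but Theorem 2 does. Suppose (2) holds with $\psi_t=\lambda^2v/2$ for all $\lambda\in(0,1]$. Apply the KL-free bound at

$$
\lambda_0=\min\Big\{1,\sqrt{2\log(1/\delta)/(vT)}\Big\},
$$

which is the deterministic minimizer of $\log(1/\delta)/(\lambda T)+\lambda v/2$ on $(0,1]$. On the resulting event, (3) holds for all $\lambda\in(0,1]$ at once.

### 4.2 Parameter-Dependent MGF Bounds

Theorem 1 uses a bound that is uniform over the whole matrix space. If (2) holds only on a bounded set carrying the prior, or if $\psi_t$ varies with $A$, the martingales need not coincide. The following statement covers both cases.

**Proposition 1 (Parameter-Dependent Bound).** *Fix a prior $P$. Let $\psi_t(A)\in[0,\infty)$ be jointly measurable with respect to $\mathcal F_{t-1}$ and the Borel sets of $\mathbb R^{d\times d}$. Suppose that, for every $t$ and $P$-almost every $A$, (2) holds with $\psi_t(A)$ in place of $\psi_t$. Then, with probability at least $1-\delta$, (3) holds for all $Q$ with $\mathbb E_{A\sim Q}[\psi_t(A)]$ in place of $\psi_t$.*

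This statement is an instance of known general bounds (Chugg et al., 2023). Appendix A.3 gives a self-contained proof in which the Donsker–Varadhan lemma is replaced by one use of $1+u\le e^u$.

### 4.3 Consequences for LTI Trajectories

Suppose now that the states are adapted and square integrable, and that for a fixed matrix $A_\star$,

$$
x_t=A_\star x_{t-1}+w_t,\qquad \mathbb E[w_t\mid\mathcal F_{t-1}]=0. \tag{4}
$$

**Corollary 1 (Scope of the Uniform Hypothesis).** *Under (4), Assumption 1 implies that $w_tx_{t-1}^\top=0$ almost surely for every $t$.*

The proof is in Appendix A.4. Thus, under Assumption 1, noise can enter only when the current state is zero. In particular, Assumption 4 of HM fails for the Gaussian generator used in their synthetic experiments.

Proposition 1 does apply to Gaussian noise. Let $R_T(Q)$ and $\widehat R_T(Q)$ be defined like $L_T(Q)$ and $\widehat L_T(Q)$, with $\|x_t-Ax_{t-1}\|_2^2$ in place of $\ell_t(A)$.

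**Corollary 2 (Gaussian Noise).** *Under (4), suppose that $w_t\sim\mathcal N(0,\sigma_\star^2I_d)$ conditionally on $\mathcal F_{t-1}$. For any fixed prior $P$, with probability at least $1-\delta$, for all $Q$,*

$$
R_T(Q)\le\Big(1+\frac{\lambda\sigma_\star^2}{\sigma^2}\Big)\Big[\widehat R_T(Q)+\frac{2\sigma^2}{\lambda T}\Big(D_{\mathrm{KL}}(Q\|P)+\log\frac1\delta\Big)\Big].
$$

The proof is in Appendix A.5. The tradeoff between fit and KL divergence that HM use for meta-training therefore remains valid for Gaussian noise, with a multiplicative factor in place of their additive fluctuation term.

## 5 Discussion

### 5.1 Comparison with Earlier Proofs

| Ingredient | HM | van Erven's argument | Theorem 2 |
|---|---|---|---|
| Exponential moment of the sum | for every $A$ | for every $A$ | for $A=0$ only |
| Mixture over the prior and exchange of expectations | yes | yes | no |
| Radon–Nikodym derivative $dQ/dP$ | yes | yes | no |
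| Change-of-measure inequality | as a lemma | inline, by Jensen | no |
| Markov's inequality | yes | yes | yes |
| Bounded polynomials are constant | no | no | yes |

The three steps that involve the prior are replaced by one elementary fact about polynomials. The divergence appears only in the last line, as a nonnegative number added to the right-hand side.

### 5.2 Limits of the Simplification

The argument relies on two features of HM's theorem: the loss is polynomial in the parameter, and the MGF bound is uniform over a vector space. It does not give a new proof of PAC-Bayes bounds for general losses. Likewise, the proof of Proposition 1 is a compact arrangement of the classical argument, and we claim no new idea for it.

## 6 Conclusion

Under its uniform MGF hypothesis, the martingale PAC-Bayes bound of HM is a Chernoff bound for one martingale. This gives an elementary proof, removes the KL term, and justifies optimizing $\lambda$ after seeing the data. It also shows that systems with persistent noise call for a weaker hypothesis, such as that of Proposition 1, under which the prior resumes its usual role.

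## A Technical Appendix

Sections A.1 and A.2 form the complete proof of the main theorem.

### A.1 Proof of Theorem 1

Fix $t$. For an event $B$, consider the real polynomial

$$
p_B(A):=\mathbb E\big[\mathbf 1_B\,e^{-\psi_t}\lambda d_t(A)\big].
$$

By $u\le e^u$ and (2), we have $p_B\le1$ for every $B$. Since $d_t(A)$ is conditionally centered and $e^{-\psi_t}\in(0,1]$ is $\mathcal F_{t-1}$-measurable, we also have $p_B=-p_{B^c}\ge-1$. Thus $p_B$ is a bounded polynomial on $\mathbb R^{d\times d}$, so it is constant.

Let $c$ be the coefficient of any nonconstant monomial of $d_t$. We have shown that $\mathbb E[\mathbf 1_Be^{-\psi_t}c]=0$ for every event $B$. Taking $B=\{c>0\}$ and $B=\{c<0\}$ gives $c=0$ almost surely. There are finitely many coefficients and times, so one null set serves for all $A$ and $t$. ∎

### A.2 Proof of Theorem 2

Put $S:=\sum_{t=1}^Td_t(0)$. Conditioning in turn on $\mathcal F_{T-1},\dots,\mathcal F_0$ and using (2) gives

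$$
\mathbb E\exp\Big(\lambda S-\sum_{t=1}^T\psi_t\Big)=\mathbb E\prod_{t=1}^Te^{\lambda d_t(0)-\psi_t}\le1. \tag{5}
$$

By Markov's inequality, $\lambda S\le\log(1/\delta)+\sum_t\psi_t$ with probability at least $1-\delta$. By Theorem 1, almost surely,

$$
L_T(Q)=\widehat L_T(Q)+S/T\qquad\text{for every }Q.
$$

Together these give (3) without the KL term. Adding $D_{\mathrm{KL}}(Q\|P)/(\lambda T)\ge0$ to the right-hand side gives (3). ∎

### A.3 Proof of Proposition 1

Put

$$
f(A):=\sum_{t=1}^T\big(\lambda d_t(A)-\psi_t(A)\big)-\log\frac1\delta.
$$

As in (5), $\mathbb E\,e^{f(A)}\le\delta$ for $P$-almost every $A$. By Tonelli's theorem and Markov's inequality, $\int e^f\,dP\le1$ with probability at least $1-\delta$. We work on this event.

If $D_{\mathrm{KL}}(Q\|P)=\infty$, there is nothing to prove. Otherwise let $q=dQ/dP$. Taking $u=f-\log q$ in $1+u\le e^u$ gives

$$
f\le\log q-1+e^f/q\qquad Q\text{-almost everywhere}.
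$$

The right-hand side is $Q$-integrable, and its integral is at most

$$
D_{\mathrm{KL}}(Q\|P)-1+\int e^f\,dP\le D_{\mathrm{KL}}(Q\|P).
$$

In the pointwise inequality, move every term of $f$ except $\lambda\sum_t\bar\ell_t$ to the right-hand side. Each term is then integrable or bounded below. Integrating against $Q$ and dividing by $\lambda T$ proves the claim. ∎

### A.4 Proof of Corollary 1

Write $b_t:=(A-A_\star)x_{t-1}$. This vector is $\mathcal F_{t-1}$-measurable, and $x_t-Ax_{t-1}=w_t-b_t$. Expanding the square gives

$$
2\sigma^2d_t(A)=\mathbb E\big[\|w_t\|_2^2\mid\mathcal F_{t-1}\big]-\|w_t\|_2^2+2\langle w_t,b_t\rangle .
$$

Hence $d_t(A)-d_t(0)=\sigma^{-2}w_t^\top Ax_{t-1}$. By Theorem 1, this vanishes almost surely for all $A$, which means that $w_tx_{t-1}^\top=0$. ∎

### A.5 Proof of Corollary 2

Keep $b_t$ as above, and set

$$
\eta:=\frac{\lambda}{2\sigma^2},\qquad a:=2\eta\sigma_\star^2,\qquad r_t(A):=\|b_t\|_2^2+d\sigma_\star^2 .
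$$

Then $r_t(A)=\mathbb E[\|w_t-b_t\|_2^2\mid\mathcal F_{t-1}]$ and $\lambda d_t(A)=\eta\,\big(r_t(A)-\|w_t-b_t\|_2^2\big)$. A Gaussian integral and the inequality $\log(1+a)\ge a/(1+a)$ give

$$
\mathbb E\big[e^{-\eta\|w_t-b_t\|_2^2}\mid\mathcal F_{t-1}\big]
=(1+a)^{-d/2}\exp\Big(-\frac{\eta\|b_t\|_2^2}{1+a}\Big)
\le\exp\Big(-\frac{\eta\,r_t(A)}{1+a}\Big).
$$

Proposition 1 therefore applies with $\psi_t(A)=\eta a\,r_t(A)/(1+a)$. Cancelling the additive constant in (1) and multiplying by $2\sigma^2$, we obtain

$$
R_T(Q)\le\widehat R_T(Q)+\frac{D_{\mathrm{KL}}(Q\|P)+\log(1/\delta)}{\eta T}+\frac a{1+a}R_T(Q).
$$

If $\widehat R_T(Q)=\infty$, the claim is trivial. Otherwise $R_T(Q)<\infty$, because $\|b_t\|_2^2\le2\|w_t-b_t\|_2^2+2\|w_t\|_2^2$. Subtracting the last term and multiplying by $1+a=1+\lambda\sigma_\star^2/\sigma^2$ completes the proof. ∎
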